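\documentclass[10pt,reqno]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,tcolorbox}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\f}{\mathbf{f}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\conf}{conf}

\title{Subsampling graph-signals when the signals are chosen adaptively}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

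\begin{abstract}
Graphon-signal analysis guarantees that a message passing neural network (MPNN), given a fixed signal, returns nearly the same value on a large graph and on a random subgraph. Often the signal is not fixed. Node embeddings and edge weights are optimized, an adversary responds, a defense responds to the adversary, and all of this happens after the subgraph is drawn. We model such a computation as a game in which two players write signals on the graph for $m$ rounds, and we determine how large a sample must be to preserve its value. Let $s$ bound the size of the game and the inverse accuracy, with $s$ at least a fixed power of $m$. The answer is $s^{\Theta(m)}$ nodes for signals on nodes, $s^{\Theta(m^2)}$ for signals on edges, and $s^{\Theta(m^d)}$ for signals on $d$-tuples. In contrast, iterating a one-round theorem with polynomial loss gives a bound doubly exponential in $m$. For games of fixed size, the worst-case error of a $k$-node sample is of order $k^{-1/2}$ for node signals, whatever the number of rounds, and $k^{-\Theta(1/m)}$ for edge signals. The upper bounds assume nothing about the graph. The lower bounds hold for every estimator, and the bounds $s^{\Omega(m)}$ and $s^{\Omega(m^2)}$ hold already when the payoff is a one-layer MPNN.
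\end{abstract}

\section{Introduction}

Large graphs are commonly processed through small random subgraphs. Levie \cite{Levie} justified this practice without any generative model of the data. He extended the cut distance and the sampling lemmas of graphon theory \cite{Lov} to graph-signals, and showed that MPNNs are Lipschitz in this distance. It follows that sampling $k$ nodes changes the output of an MPNN by $O(1/\sqrt{\log k})$. He named such slow rates as the main limitation of the theory.

That theory treats the signal as a variable separate from the graph, and in learning this variable is often optimized. Trainable node embeddings are an optimization over a node signal. Learning the graph structure \cite{Fra} is an optimization over an edge signal. Robust training against attacks on the edges is a min--max problem \cite{Xu}, and each further defense or attack adds a round. When such a problem is solved on a subgraph, both players can exploit accidents of the sample. We ask when the answer is nevertheless valid for the whole graph.

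We call these problems \emph{graph-signal games}. Informally, we prove the following.
\begin{tcolorbox}
(1) To preserve an $m$-round game of size $s$ up to error $1/s$, one needs $s^{\Theta(m)}$ sampled nodes if the players write on nodes, and $s^{\Theta(m^2)}$ if they write on edges.\newline
(2) For games of fixed size, the worst-case sampling error decays like $k^{-1/2}$ if the players write on nodes, and like $k^{-\Theta(1/m)}$ if they write on edges.
\end{tcolorbox}
Thus every bounded amount of adaptivity allows a polynomial sampling rate, and the cost of a round depends on where the signal lives. Both statements extend to signals on $d$-tuples of nodes. They can be read as a quantitative L\"owenheim--Skolem theorem: a random substructure preserves second-order statements about densities, and we find the size it must have.

\paragraph{Why one-round theorems do not suffice.}
Sampling theorems for graph neural networks, such as \cite{KBV,MLLK,Levie,RL}, concern a given signal. A single optimization has a long history in property testing. For node signals it is the sampling problem for dense constraint satisfaction \cite{GGR,AFKK,AIM}, where the optimal sample size $O(\epsilon^{-2})$ was recently obtained by Bender and Krauthgamer \cite{BK} for Max-Cut and by Bei and Wu \cite{BW} for fixed arity and alphabet. For edge signals it is the nondeterministic testing of Lov\'asz and Vesztergombi \cite{LV}, which Karpinski and Mark\'o \cite{KM} extended to hypergraphs with tower-type bounds. Its central case is estimating the distance to a testable property \cite{FN,GKS}. Carenini and Seth \cite{CS} recently showed that this costs only a polynomial loss.

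A one-round theorem turns a test on $r$ nodes, preceded by one optimization, into a test on more nodes. Even if the new number is polynomial in $r$, applying the theorem $m$ times gives a sample size $s^{2^{O(m)}}$. Our contribution is the true dependence on $m$, from above and from below. We do not claim an improvement of the one-round bounds in \cite{BK,BW,CS}.

\paragraph{Methods and their origins.}
For the upper bounds we transfer moves back and forth between the graph and its sample, as in an Ehrenfeucht--Fra\"iss\'e game. A minimax argument, in the spirit of Strassen \cite{Str}, bounds the total loss by the sampling error of one class of functions. Each function in this class is the value of a game with chance moves, played at a single node with signals of one order less. This gives an induction on the order of the signals rather than on the rounds. We compress these functions with the sparse sampling trees of Kearns, Mansour and Ng \cite{KMN}.

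For the lower bounds we use the sum-check protocol \cite{LFKN} to detect pairs of nodes that a small sample does not contain. Its use for table lookup, restriction to lines, and related tradeoffs between rounds and message length appear in streaming interactive proofs \cite{CTY,CCMTV}. To reach the exponent $m^d$ we compose the protocol with itself, following the idea of proof composition \cite{AS}.

\section{Background}

We write $[n]=\{1,\dots,n\}$. A \emph{graph-signal} $(G,\f)$ on $[n]$ consists of edge weights $G_{ij}\in[0,1]$ and node features $f_i\in[-1,1]^p$. For a tuple $x\in[n]^r$, we let $(G,\f)[x]$ be the graph-signal on $[r]$ with weights $G_{x_ix_j}$ and features $f_{x_i}$. A \emph{$k$-sample} is $(G,\f)[\Lambda]$, where $\Lambda$ is uniform in $[n]^k$.

A \emph{graphon-signal} $(W,f)$ consists of a symmetric measurable $W:[0,1]^2\to[0,1]$ and a measurable $f:[0,1]\to[-1,1]^p$ \cite{Levie,RL}. Its $k$-sample has features $f(\lambda_i)$, for independent uniform $\lambda_1,\dots,\lambda_k\in[0,1]$. Given these points, distinct nodes $i,j$ are joined independently with probability $W(\lambda_i,\lambda_j)$.

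Our proofs use the minimax theorem and standard facts from \cite{BLM}: the inequalities of Hoeffding, McDiarmid and Sudakov--Fernique, the maximal inequality for subgaussian variables, and symmetrization.

\section{Sampling lemmas for graph-signal games}

This section defines the games and states the main results. The proofs are in the appendices.

\subsection{Graph-signal games}

\begin{definition}
A \emph{$b$-bit signal of order $d$} on a set $V$ is a map $\sigma:\bigcup_{j=0}^dV^j\to\{0,1\}^b$. For $x\in V^r$, its \emph{pull-back} $\sigma[x]$ is the signal on $[r]$ given by $(i_1,\dots,i_j)\mapsto\sigma(x_{i_1},\dots,x_{i_j})$.
\end{definition}

A signal of order $0$ is one global value. Order $1$ adds a value at each node, and order $2$ adds a value at each ordered pair.

\begin{definition}
A \emph{game of order $d$ with $m$ rounds, $b$ bits and $r$ probes} consists of quantifiers $Q_1,\dots,Q_m\in\{\max,\min\}$ and a \emph{referee} $F$. The referee is any measurable $[0,1]$-valued function of a graph-signal on $[r]$ and $m$ signals on $[r]$. The \emph{value} of the game is
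\[
\val(G,\f)=\underset{\sigma_1}{Q_1}\cdots\underset{\sigma_m}{Q_m}\ \frac1{n^r}\sum_{x\in[n]^r}F\big((G,\f)[x];\sigma_1[x],\dots,\sigma_m[x]\big),
\]
where each $\sigma_t$ ranges over the $b$-bit signals of order $d$ on $[n]$.
\end{definition}

For example, Max-Cut is a game with $d=m=b=1$ and $r=2$. We call the players Max and Min. The \emph{sampling error} of a game on $(G,\f)$ is
\[
\mathcal E_k(G,\f)=\E\big|\val(G,\f)-\val\big((G,\f)[\Lambda]\big)\big|.
\]
In the second term the whole game is played anew on the sample.

Our lower bounds apply to every way of using the sample. A game is \emph{$\epsilon$-hard at $k$} if, for every $[0,1]$-valued function $\Upsilon$ of $k$-node graph-signals, some graph-signal with at least $k$ nodes satisfies $\E|\val(G,\f)-\Upsilon((G,\f)[\Lambda])|\ge\epsilon$. Below, $c_d$ and $C_d$ are positive constants that depend only on $d$.

\subsection{The sample size}

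\begin{theorem}[Sampling lemma for games]\label{thm:upper}
Consider a game of order $d\ge1$ with $m$ rounds, $b$ bits and $r$ probes, and an integer $s\ge\max\{2,m,b,r\}$. If $n\ge k\ge s^{C_dm^d}$, then every graph-signal with $n$ nodes satisfies $\mathcal E_k(G,\f)\le1/s$.
\end{theorem}

The bound does not depend on the feature dimension or on any regularity of the referee. Its exponent has the right order of growth for every $d$.

\begin{theorem}[Matching lower bound]\label{thm:lower}
Let $d\ge1$, $m\ge4d+1$ and $s\ge m^{C_d}$. There is a game of order $d$ with $m$ rounds and $b,r,p\le s$ that is $\frac13$-hard at every $k\le s^{c_dm^d}$.
\end{theorem}

\subsection{The rate of convergence}

We next keep $m,b,r$ fixed and let $k$ grow.

\begin{theorem}[Sampling rates]\label{thm:rate}
Let $(G,\f)$ be any graph-signal with at least $k$ nodes.
\begin{enumerate}
\item[(a)] Every game of order $1$ satisfies $\mathcal E_k(G,\f)\le C\,4^r2^{mb}/\sqrt k$, with an absolute constant $C$.
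\item[(b)] Every game of order $d\ge2$ satisfies $\mathcal E_k(G,\f)\le C(d,m,b,r)\,k^{-c_d/m^{d-1}}$.
\item[(c)] For $d\ge2$, $m\ge C_d$ and every $k\ge k_0(d,m)$, some game of order $d$ with $m$ rounds, two bits and $d+2$ probes is $k^{-C_d/m^{d-1}}$-hard at $k$.
\end{enumerate}
\end{theorem}

The rate in (a) is optimal, since it is already the rate for the mean of a feature.

\subsection{Games on graphon-signals}

\begin{corollary}\label{cor:graphon}
Fix a game and a graphon-signal $(W,f)$, and let $Z_k$ be the value of the game on a $k$-sample of $(W,f)$. The limit $\val(W,f):=\lim_k\E Z_k$ exists. For $s$ as in Theorem~\ref{thm:upper} and $k\ge s^{C_dm^d}$, we have $\E|Z_k-\val(W,f)|\le2/s$.
\end{corollary}

\section{Subsampling MPNNs with adaptive signals}

\subsection{MPNN games}

In each round of an \emph{MPNN game of order $1$}, a player chooses one global vector and one vector at each node. In a game of \emph{order $2$}, the player also chooses one vector at each ordered pair. These vectors range over prescribed nonempty compact subsets of $[-1,1]^p$, one for each round and each kind of vector.

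Let $h_i^0$ concatenate $f_i$, the global moves and the moves at $i$, and let $e_{ij}$ concatenate the moves at $(i,j)$. The payoff is the output $\cN\in[0,1]$ of a network with $T\ge1$ layers and normalized sum aggregation:
\[
h_i^l=\mu^l\Big(h_i^{l-1},\frac1n\sum_{j=1}^n\Phi^l(h_i^{l-1},h_j^{l-1},G_{ij},e_{ij})\Big),\qquad
\cN=\psi\Big(\frac1n\sum_{i=1}^nh_i^T\Big).
\]
We assume that $\Phi^l,\mu^l,\psi$ are $L$-Lipschitz in the maximum norm, with $L\ge1$, and that $\Phi^l,\mu^l$ take values in $[-1,1]^p$. Put $L_{\cN}=(2L)^{2T+1}$.

The layers of \cite{Levie} have messages of the form $G_{ij}\Phi(h_i,h_j)$. Replacing $G_{ij}$ by a coordinate of $e_{ij}$ models rewiring. The network can also compute the average size of a perturbation, and charge a player for it.

\subsection{Stability to subsampling}

\begin{theorem}\label{thm:mpnn}
There are absolute constants $c,C>0$ such that the following hold for $d\in\{1,2\}$ and integers $s$.
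\begin{enumerate}
\item[(a)] If $s\ge\max\{m,p,L_{\cN}\}$ and $n\ge k\ge s^{Cm^d}$, then every $m$-round MPNN game of order $d$ has sampling error at most $1/s$ on every graph-signal with $n$ nodes.
\item[(b)] If $m\ge9$ and $s\ge m^C$, then some $m$-round MPNN game of order $d$, with $T=L=1$ and $p\le s$, is $(2/s)$-hard at every $k\le s^{cm^d}$.
\end{enumerate}
\end{theorem}

Table~\ref{tab} places these bounds among earlier ones.

\begin{table}[ht]
\centering\small
\caption{Sample sizes for error $\epsilon$. Here $s$ bounds $1/\epsilon$ and the size of the problem.}\label{tab}
\begin{tabular}{|l|l|c|l|}
\hline
Problem & Optimized signals & Rounds & Sample size\\\hline
A fixed MPNN \cite{Levie} & none & $0$ & $2^{O(\epsilon^{-2})}$\\
Max-Cut, dense CSPs \cite{BK,BW} & nodes & $1$ & $O(\epsilon^{-2})$\\
Distance estimation \cite{CS} & edges & $1$ & $s^{O(1)}$\\
Nondeterministic testing \cite{KM} & $d$-tuples & $1$ & tower of height $O(d)$\\\hline
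Games of fixed size (Theorem~\ref{thm:rate}) & nodes & $m$ & $\Theta(\epsilon^{-2})$\\
Games of fixed size (Theorem~\ref{thm:rate}) & $d$-tuples & $m$ & $\epsilon^{-\Theta(m^{d-1})}$\\
All games (Theorems~\ref{thm:upper}, \ref{thm:lower}) & $d$-tuples & $m$ & $s^{\Theta(m^d)}$\\\hline
\end{tabular}
\end{table}

\section{Discussion}

We determined, up to constant factors in the exponents, what adaptivity costs in subsampling. Any fixed number of rounds of optimization and attack can be evaluated on a subgraph of polynomial size. The cost is exponential in the number of rounds for node signals, and in its square for edge signals.

The constants in our exponents are large, and we do not find the exact exponent for a given $m$. As in \cite{Levie}, payoffs are normalized for dense graphs, so the results say little about the edges of a sparse graph. Budgets enter through penalties and not as hard constraints. Finally, our hard instances have high-dimensional features, and we do not know the cost of adaptivity for MPNNs of bounded width.

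\appendix

\section{Games with chance and the transfer lemma}

\subsection{Weighted games with chance}

The induction on the order requires a larger class of games. A \emph{weighted set} is a finite set $V$ with positive weights summing to one, whose nodes have \emph{types} in a finite set $\Omega$. It is \emph{$K$-fine} if all weights are at most $1/K$. Random nodes are always drawn independently according to the weights. A $k$-sample $V[\Lambda]$ is the set $[k]$ with uniform weights, where node $i$ has the type of a random node $\lambda_i\in V$.

A \emph{game with chance} also has independent, finitely supported random variables $\omega=(\omega_1,\dots,\omega_m)$, where $\omega_t$ is revealed after move $t$. Its value is
\[
\val(V)=\underset{\sigma_1}{Q_1}\,\E_{\omega_1}\cdots\underset{\sigma_m}{Q_m}\,\E_{\omega_m}\ \E_{x\in V^r}F\big(\omega;\operatorname{type}(x);\sigma_1[x],\dots,\sigma_m[x]\big),
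\]
where $F$ is any $[0,1]$-valued function. A game on a graph-signal is the case $\Omega=V=[n]$, with uniform weights and constant $\omega$.

Changing the payoff by at most $\epsilon$ for every play changes the value by at most $\epsilon$. In particular, changing the weights by $\tau$ in total variation changes the value by at most $r\tau$.

Fix $m$ and $r$. We say that an integer $K$ \emph{suffices for $(d,b,s)$} if $\E|\val(V)-\val(V[\Lambda])|\le1/s$ for every $b$-bit game with chance of order $d$, every $K$-fine $V$, and every sample size $k\ge K$.

\subsection{Uniform deviations}

For a class $\cH$ of functions $Z\to[0,1]$, let
\[
\dev_\kappa(\cH)=\sup\ \E\sup_{f\in\cH}\Big|\sum_u\rho_u\big(f(\zeta_u)-\E f(\zeta_u)\big)\Big|.
\]
The outer supremum is over all probability vectors $\rho$ with entries at most $1/\kappa$, and all independent random points $\zeta_u\in Z$, not necessarily identically distributed.

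\begin{lemma}\label{lem:sketch}
Let $S\ge1$.
\begin{enumerate}
\item[(a)] If $|\cH|\le2^S$, then $\dev_\kappa(\cH)\le\sqrt{S/\kappa}$.
\item[(b)] Suppose that a random map $f\mapsto\hat f$ from $\cH$ to $[0,1]^Z$ always has at most $2^S$ images, and that $\E|\hat f(z)-f(z)|\le\delta$ for all $f$ and $z$. Then $\dev_\kappa(\cH)\le2\delta+\sqrt{S/\kappa}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $Df$ for the sum in the definition. It is subgaussian with variance proxy $1/(4\kappa)$, so the maximal inequality gives $\E\max_f|Df|\le\sqrt{(S+1)\ln2/(2\kappa)}$. This proves (a). For (b), take the random map independent of the $\zeta_u$, and let $\E'$ average over the map alone. Then $|Df|\le2\delta+\E'|D\hat f|$ for every $f$. Move the supremum inside $\E'$ and apply (a).
\end{proof}

\subsection{The transfer lemma}

Let $A$ be a finite set of labels. In round $t$ of a \emph{population game} on a weighted set $X$, the player chooses a \emph{common move} $h_t$ from a finite set, together with a labeling $a_t:X\to A$. Then $\omega_t$ is revealed. The payoff is a function $P(\omega,h,a)$ of the whole play.

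Let $Z_t=\Omega\times A^t$, and let $\alpha_t$ be the law on $Z_t$ of $(\operatorname{type}(u),a_1(u),\dots,a_t(u))$ for a random $u\in X$. We write $\alpha f$ for $\int f\,d\alpha$. For $g:Z_t\to[0,1]$, let $Q_tg:Z_{t-1}\to[0,1]$ be the result of applying $Q_t$ to the last label.

Given finite nonempty classes $\cF_m(\omega)\subset[0,1]^{Z_m}$, define for $t=m,\dots,1$
\begin{equation}\label{eq:classes}
\begin{aligned}
\cG_t(\omega_{<t})&=\operatorname{conv}\big\{\E_{\omega_t}f_{\omega_t}\ :\ f_{\omega_t}\in\cF_t(\omega_{\le t})\text{ for each value of }\omega_t\big\},\\
\cF_{t-1}(\omega_{<t})&=\big\{Q_tg\ :\ g\in\cG_t(\omega_{<t})\big\}.
\end{aligned}
\end{equation}
All these classes are compact, and each $\cG_t$ is convex.

\begin{lemma}[Transfer lemma]\label{lem:transfer}
Consider population games on $\kappa$-fine sets $X$ and $X'$, with the same quantifiers, labels, common moves and chance variables. Let $c\ge0$. Suppose that for all $\omega,h,a,a'$ there is $f\in\cF_m(\omega)$ with
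\[
P(\omega,h,a)-P'(\omega,h,a')=c\,(\alpha_m-\alpha'_m)f.
\]
If $\dev_\kappa(\cG_t(\omega_{<t}))\le\Delta$ for all $t$ and $\omega$, then the two values differ by at most
\[
c\Big(\max_{f\in\cF_0}|(\alpha_0-\alpha_0')f|+m\Delta\Big).
\]
\end{lemma}

\begin{proof}
Let $U_t,U_t'$ be the values of the two games after $\omega_t$ is revealed. We show by downward induction that
\begin{equation}\label{eq:ind}
U_t-U_t'\le c\Big(\max_{f\in\cF_t(\omega_{\le t})}(\alpha_t-\alpha_t')f+(m-t)\Delta\Big)
\end{equation}
for any two histories that share $h_{\le t}$ and $\omega_{\le t}$. For $t=m$ this is the assumption. If \eqref{eq:ind} holds for $t$, we choose a maximizer for each value of $\omega_t$ and average, which gives
\begin{equation}\label{eq:avg}
\E_{\omega_t}U_t-\E_{\omega_t}U_t'\le c\Big(\max_{g\in\cG_t}(\alpha_t-\alpha_t')g+(m-t)\Delta\Big).
\end{equation}

Suppose that $Q_t=\max$. Take an optimal move $(h_t,a_t)$ on $X$, which determines $\alpha_t$. A \emph{random labeling} of $X'$ assigns a distribution on $A$ to each node. It induces a law $\beta$ on $Z_t$, and these laws form a compact convex set. By the minimax theorem,
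\[
\min_\beta\max_{g\in\cG_t}(\alpha_t-\beta)g
=\max_{g\in\cG_t}\big(\alpha_tg-\alpha'_{t-1}(Q_tg)\big)
\le\max_{f\in\cF_{t-1}}(\alpha_{t-1}-\alpha'_{t-1})f.
\]
Take an optimal $\beta$ and draw the labels of the nodes independently. Since $X'$ is $\kappa$-fine, some outcome $a_t'$ satisfies $\max_{g\in\cG_t}|(\beta-\alpha_t')g|\le\Delta$. Play $(h_t,a_t')$ on $X'$. Then $U_{t-1}=\E_{\omega_t}U_t$ and $U'_{t-1}\ge\E_{\omega_t}U'_t$, so \eqref{eq:avg} gives \eqref{eq:ind} for $t-1$.

If $Q_t=\min$, take an optimal move on $X'$ and consider random labelings of $X$. Now
\[
\min_\beta\max_{g\in\cG_t}(\beta-\alpha_t')g
=\max_{g\in\cG_t}\big(\alpha_{t-1}(Q_tg)-\alpha_t'g\big)
\le\max_{f\in\cF_{t-1}}(\alpha_{t-1}-\alpha'_{t-1})f,
\]
and we round on $X$ in the same way. The lemma follows from \eqref{eq:ind} at $t=0$, together with the same inequality with $X$ and $X'$ exchanged.
\end{proof}

\section{Global signals and node signals}

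\begin{lemma}\label{lem:zero}
If $s\ge\max\{2,m,b,r\}$, then $s^8$ suffices for $(0,b,s)$.
\end{lemma}

\begin{proof}
The games on $V$ and on $V[\Lambda]$ have the same $2^{mb}$ sequences of moves. Their values differ by at most the expectation over $\omega$ of the largest difference of payoffs among these sequences. Fix $\omega$ and a sequence. The sampled payoff has bias at most $r^2/(2k)$, due to repeated probes. It changes by at most $r/k$ when one $\lambda_i$ changes. By McDiarmid's inequality and the maximal inequality, the expected error is at most $r\sqrt{mb/k}+r^2/(2k)\le1/s$.
\end{proof}

\begin{proposition}\label{prop:one}
For a game with chance of order $1$, a $K$-fine $V$ and $k\ge K$,
\[
\E|\val(V)-\val(V[\Lambda])|\le C\,4^r2^{mb}/\sqrt K.
\]
\end{proposition}

Taking $K=k$ gives Theorem~\ref{thm:rate}(a).

\begin{proof}
\emph{Gaussian width.} Let $w(\cH)$ be the least constant such that
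\[
\E\sup_{f\in\cH}\sum_j\gamma_jc_jf(z_j)\le w(\cH)\|c\|_2
\]
for all finite lists of points $z_j$ and reals $c_j$, where the $\gamma_j$ are independent standard Gaussians. If $0\in\cH$, comparison of random signs $\varepsilon_j$ with Gaussians gives
\begin{equation}\label{eq:signs}
\E\sup_{f\in\cH}\Big|\sum_j\varepsilon_jc_jf(z_j)\Big|\le3w(\cH)\|c\|_2.
\end{equation}
By symmetrization, $\dev_\kappa(\cH)\le6w(\cH)/\sqrt\kappa$.

The averaging and the convex hull in \eqref{eq:classes} preserve an upper bound on $w$. Moreover,
\[
|Q_tg(z)-Q_tg'(z)|^2\le\sum_{a\in A}|g(z,a)-g'(z,a)|^2.
\]
As in \cite{BM}, the Sudakov--Fernique comparison with the process $\sum_{j,a}\gamma_{j,a}c_jg(z_j,a)$ shows that applying $Q_t$ multiplies $w$ by at most $|A|^{1/2}$.

\emph{The classes.} Both games are population games with $A=\{0,1\}^b$, whose common moves are the global values. Their payoffs are $\alpha_m^{\otimes r}F_{\omega,h}$ and $(\alpha'_m)^{\otimes r}F_{\omega,h}$, for a function $F_{\omega,h}:Z_m^r\to[0,1]$. By telescoping, the difference is $r3^{r-1}(\alpha_m-\alpha_m')f$, where
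\[
f(z)=\frac{3^{1-r}}r\sum_{i=1}^r\int F_{\omega,h}(z_1,\dots,z_{i-1},z,z_{i+1},\dots,z_r)\,d\alpha_m^{\otimes(i-1)}\,d(\alpha'_m)^{\otimes(r-i)}.
\]
Let $\cF_m^\Lambda(\omega)$ consist of $0$ and all these functions. This class depends on the sample, so we enlarge it to a class that allows symmetrization.

Let $\Lambda'$ be an independent copy of $\Lambda$, and let $\nu$ be the average of the type distributions of $V$, $V[\Lambda]$ and $V[\Lambda']$. For $i\in[r]$ and $y\in\Omega^{r-1}$, consider the functions of $z$ obtained from $F_{\omega,h}$ by putting $z$ in position $i$ and the types $y$ elsewhere, with any labels and any $h$. There are at most $2^{rmb}$ of them. Let $\mathcal K_{i,y}$ be the convex hull of these functions and $0$, and put
\[
\cF_m^\nu(\omega)=\big\{\E_{i\in[r]}\E_{y\sim\nu^{\otimes(r-1)}}f_{i,y}\ :\ f_{i,y}\in\mathcal K_{i,y}\big\}.
\]
The type marginals of $\alpha_m$ and $\alpha_m'$ are at most $3\nu$. Hence $\cF_m^\Lambda(\omega)\subset\cF_m^\nu(\omega)$ for every $\Lambda'$, and the inclusion passes to all classes in \eqref{eq:classes}. The maximal inequality gives $w(\cF_m^\nu(\omega))\le2\sqrt{rmb}$. So all the classes contain $0$ and have width at most $w_*=2\sqrt{rmb}\,2^{mb/2}$.

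\emph{Conclusion.} Lemma~\ref{lem:transfer} applies with $\Delta=6w_*/\sqrt K$. By Jensen's inequality and the inclusion,
\[
\E\max_{f\in\cF_0^\Lambda}|(\alpha_0-\alpha'_0)f|\le\E\sup_{f\in\cF_0^\nu}\Big|\frac1k\sum_{i=1}^k\big(f(\lambda_i')-f(\lambda_i)\big)\Big|,
\]
where $f$ is evaluated at the types. Exchanging $\lambda_i$ and $\lambda_i'$ does not change $\nu$. We may therefore insert random signs, and \eqref{eq:signs} bounds the right side by $6w_*/\sqrt k$. The total error is at most $6r3^{r-1}(m+1)w_*/\sqrt K\le C4^r2^{mb}/\sqrt K$.
\end{proof}

\section{Raising the order of the signals}

In this appendix we prove Theorems~\ref{thm:upper} and \ref{thm:rate}(b). Both follow from one inductive step.

\begin{proposition}\label{prop:step}
Let $d\ge1$, $s\ge\max\{2,m,b,r\}$, $s_1=s^{d+8}$ and $b_1=2^{d+1}b$. If $K_1\ge s_1^8$ suffices for $(d-1,b_1,s_1)$, then $K=K_1^{(2d+3)m}$ suffices for $(d,b,s)$.
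\end{proposition}

Under these assumptions, put
\[
B=(d+1)mb_1K_1^d,\qquad J=Bm^2s_1^2,\qquad S=BJ^m,\qquad\kappa=Ss_1^2.
\]
Since $d+1,m,b_1\le s_1$, we have $Bs_1^4\le K_1^{d+1}$. Hence $\kappa\le K_1^{(d+1)(m+1)}$. Also $s^{20}\le K_1$, so
\begin{equation}\label{eq:param}
K_1\le\kappa\qquad\text{and}\qquad s^{20}\kappa\le K.
\end{equation}

\subsection{Sampling one block}

\begin{lemma}\label{lem:block}
Let $V=X\sqcup Y$, where $X$ has weight $\theta$, and suppose that $X$ and $Y$ are $\kappa$-fine after their weights are normalized. Let $V'=X'\sqcup Y$, where $X'$ is a sample of at least $\kappa$ nodes from $X$, with its weights scaled to sum to $\theta$. Every $b$-bit game with chance of order $d$ satisfies
\[
\E|\val(V)-\val(V')|\le\frac{r^2\theta^2}2+\frac{5r(m+1)\theta}{s_1}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a population game.} Remove from the payoffs all probe tuples with two or more entries outside $Y$. Each value decreases by an amount in $[0,r^2\theta^2/2]$. It remains to compare the two truncated games.

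Let $h_t$ be the restriction of $\sigma_t$ to tuples from $Y$. For $u\in X$, let $a_t(u)$ be its restriction to the tuples from $Y\cup\{u\}$ that contain $u$. Such a tuple is determined by its length, the positions of $u$, and a tuple of at most $d-1$ nodes of $Y$. There are at most $2^{d+1}$ choices of length and positions. So, with some ignored bits, $a_t(u)$ ranges over the set $A$ of $b_1$-bit signals of order $d-1$ on $Y$. These restrictions can be chosen independently of one another, and the rest of $\sigma_t$ does not affect the truncated payoff.

The truncated game is thus a population game on $X$, with payoff
\[
P_0(\omega,h)+c\int\varphi(z,a;\omega,h)\,d\alpha_m(z,a),\qquad c=r\theta(1-\theta)^{r-1}\le r\theta.
\]
Here $P_0$ is the contribution of the tuples inside $Y$, and for $z\in\Omega$ and $a\in A^m$,
\begin{equation}\label{eq:phi}
\varphi(z,a;\omega,h)=\E_{y\in Y^r}\,\tilde F\big(z;\omega;y;h[y],a[y]\big).
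\end{equation}
The function $\tilde F\in[0,1]$ averages $F$ over the $r$ ways of inserting a node of type $z$ among $y_1,\dots,y_{r-1}$, and it ignores $y_r$. The truncated game on $V'$ has the same $P_0$, $c$ and $\varphi$.

Let $\cF_m(\omega)$ be the set of functions $\varphi(\cdot\,;\omega,h)$, over all $h$. The classes \eqref{eq:classes} do not depend on $X'$. We will show that $\cF_0$ and all $\cG_t(\omega_{<t})$ have $\dev_\kappa\le5/s_1$. Lemma~\ref{lem:transfer} then bounds the expected difference of the truncated values by $5c(m+1)/s_1$, as required.

\emph{Step 2: the functions are values of games of order $d-1$.} Let $\xi_1,\dots,\xi_m$ be uniform on $[0,1]$, independent of each other and of $\omega$, and put $\eta_j=(\omega_j,\xi_j)$. Every $g\in\cG_t(\omega_{<t})$ has the form
\begin{equation}\label{eq:rep}
g(z,a_{\le t})=\E_{\eta_t}\,\underset{a_{t+1}}{Q_{t+1}}\,\E_{\eta_{t+1}}\cdots\underset{a_m}{Q_m}\,\E_{\eta_m}\ \varphi\big(z,a;\omega,h_g(\eta)\big),
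\end{equation}
where $h_g$ is a step function of $\eta_t,\dots,\eta_m$. This follows from \eqref{eq:classes} by downward induction, using $\xi_j$ to select the term of the convex combination at level $j$. The members of $\cF_0$ have the same form with $t=0$ and without the first expectation, and the rest of the proof covers them too. The function $h_g$ depends neither on $z$ nor on the labels $a$.

Fix $g$, $z$ and $a_{\le t}$. By \eqref{eq:phi}, the right side of \eqref{eq:rep} is the value of a $b_1$-bit game with chance of order $d-1$ on $Y$. In this game each node is its own type, and the first $t$ moves are ignored. The data $z$, $a_{\le t}$, $\omega_{<t}$ and $h_g$ are part of the referee. The chance variables are effectively finitely supported, because $h_g$ is a step function.

Draw one sample $\Lambda$ of $K_1$ nodes from $Y$, and let $g^\Lambda(z,a_{\le t})$ be the value of this game on $Y[\Lambda]$. The set $Y$ is $K_1$-fine, so the assumption on $K_1$ gives
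\begin{equation}\label{eq:inner}
\E|g^\Lambda(z,a_{\le t})-g(z,a_{\le t})|\le1/s_1.
\end{equation}
The sampled game has at most $2^B$ sequences of moves. Its payoff depends on $g$ only through the pull-back $h_g(\eta)[\Lambda]$, which consists of at most $B$ bits.

\emph{Step 3: sampling the chance moves.} Take a $J$-ary tree with one level of edges for each expectation in \eqref{eq:rep}. Its depth is at most $m$. Label the edges at the level of $\E_{\eta_j}$ by copies of $\eta_j$, all independent of each other and of $\Lambda$. Define $\hat g$ like $g^\Lambda$, but replace each expectation by the average over the children of the current vertex. We use the same $\Lambda$ and the same tree for all $g$.

Given $\Lambda$ and the tree, the entire function $\hat g$ is determined by the values of $h_g(\eta)[\Lambda]$ at the leaves. Hence the map $g\mapsto\hat g$ has at most $2^{BJ^m}=2^S$ images.

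To bound the error, fix $g$, $z$, $a_{\le t}$ and $\Lambda$. At a vertex of the tree, let $e$ be the largest difference between the estimated and the true continuation value, over all moves made so far. At the leaves $e=0$. Taking a maximum or a minimum does not increase a uniform error. So at any other vertex, $e$ is at most the average of $e$ over its children, plus the largest error made by averaging the \emph{true} continuation values over these $J$ children. This last maximum is over at most $2^B$ sequences of moves. Conditionally on the path to the vertex, Lemma~\ref{lem:sketch}(a) bounds its expectation by $\sqrt{B/J}$. Summing over the levels,
\[
\E|\hat g(z,a_{\le t})-g^\Lambda(z,a_{\le t})|\le m\sqrt{B/J}=1/s_1.
\]
Together with \eqref{eq:inner} and Lemma~\ref{lem:sketch}(b), this gives $\dev_\kappa\le4/s_1+\sqrt{S/\kappa}=5/s_1$.
\end{proof}

\subsection{Sampling all blocks}

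\begin{proof}[Proof of Proposition~\ref{prop:step}]
Let $V$ be $K$-fine, $k\ge K$ and $\tau=s^{-6}$. Partition $V$ greedily into blocks $X_j$ of weights $\theta_j\in[\tau,3\tau]$. Let $k_j$ be the number of sample points in $X_j$. By Chebyshev's inequality, with probability at least $1-4/(k\tau^2)$ we have $k_j\ge k\theta_j/2\ge\kappa$ for all $j$. Condition on such counts. The samples inside the different blocks are then independent.

Replace the blocks by their samples one at a time, keeping the total weight $\theta_j$ of each block. Each original block is $K\tau$-fine after normalization. At every stage all weights are at most $1/(2\kappa)$, and the complement of a block has weight at least $1/2$. By \eqref{eq:param}, Lemma~\ref{lem:block} applies to each replacement.

Finally, change the weights to uniform ones. The total variation distance is $\frac12\sum_j|k_j/k-\theta_j|$, whose unconditional expectation is at most $1/(2\sqrt{\tau k})$. Altogether, the expected error is at most
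\[
\frac4{k\tau^2}+\frac{3\tau r^2}2+\frac{5r(m+1)}{s_1}+\frac r{2\sqrt{\tau k}}
\le4s^{-8}+\tfrac32s^{-4}+10s^{-7}+\tfrac12s^{-6}\le\frac1s.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:upper} and \ref{thm:rate}(b)]
Start from Lemma~\ref{lem:zero} and apply Proposition~\ref{prop:step} repeatedly. This shows that $s^{C_dm^d}$ suffices for $(d,b,s)$ whenever $s\ge\max\{2,m,b,r\}$, where $C_0=8$ and $C_d=(2d+3)(d+8)C_{d-1}$. Theorem~\ref{thm:upper} follows.

By Proposition~\ref{prop:one}, $s^8$ suffices for $(1,b,s)$ once $s$ is large in terms of $m,b,r$. Starting the same induction at order $1$, we find that $s^{C_dm^{d-1}}$ suffices for $(d,b,s)$ for all $s\ge s_0(d,m,b,r)$. Taking $s=\lfloor k^{1/(C_dm^{d-1})}\rfloor$ proves Theorem~\ref{thm:rate}(b) for large $k$. The remaining $k$ are absorbed in the constant.
\end{proof}

\section{Lower bounds}\label{app:lower}

Fix integers $d,t\ge1$ and put $M=(43t)^d$. Let $D\ge4M^2$ be a power of two, let $\FF$ be the field with $q=D^2$ elements, and put $\gamma=t^{d-1}/D\le1/(4M)$. In this appendix $V$ is a finite set with uniform weights. Each node has \emph{coordinates} in $\FF^{t^d}$, and the coordinates of a random node are uniformly distributed.

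\subsection{Opening a polynomial at a point}

Let $\ell\le t^{d-1}$, and write $\bar y\in\FF^\ell$ for the first $\ell$ coordinates of a node $y$. A map $P$ from a line $\lambda\subset\FF^\ell$ to $\FF^p$ has \emph{low degree} if its components are polynomials of degree less than $\ell D$ in an affine parameter of the line. A nonzero such map vanishes on at most a fraction $\gamma-1/q$ of the line.

For $R:V\to\FF^p$, let $\dis(R,P)$ be the fraction of nodes $y$ with $R(y)\ne P(\bar y)$, among those with $\bar y\in\lambda$. For $u\in\FF^\ell$ and $c\in\FF^p$, define
\[
\err(R,u,c)=\E_{\lambda\ni u}\min\big\{\dis(R,P):P\text{ has low degree on }\lambda,\ P(u)=c\big\}.
\]
Subtracting minimizers shows that $\err(R-R',u,c-c')\le\err(R,u,c)+\err(R',u,c')$.

\begin{lemma}\label{lem:bind}
Let $c\ne0$, and let $e\mapsto c_e$ be any map $\FF^\ell\to\FF^p$. For a uniform $e\in\FF^\ell$,
\[
\PP(c_e=0)\le4\big(\err(R,u,c)+\E_e\err(R,e,c_e)+\gamma\big).
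\]
\end{lemma}

\begin{proof}
Let $a$ be the fraction of nodes where $R=0$. On each line through $u$, the minimizer is nonzero. A random point on a random line through $u$ is within $1/q$ of uniform in total variation. Hence $a\le\err(R,u,c)+\gamma$.

Now draw $e$ and a random line $\lambda\ni e$, and let $P$ be the minimizer on $\lambda$ for $(R,e,c_e)$. Equivalently, $\lambda$ is a uniform line and $e$ is a uniform point on it. If $c_e=0$, one of three events occurs.
\begin{itemize}
\item $\dis(R,P)\ge1/4$. This has probability at most $4\E_e\err(R,e,c_e)$.
\item $\dis(R,P)<1/4$ and $P=0$. Then $R$ vanishes on more than $3/4$ of the nodes over $\lambda$. This has probability at most $4a/3$.
\item $\dis(R,P)<1/4$, $P\ne0$ and $P(e)=0$. Distinct maps of low degree differ on at least half of $\lambda$, so at most one has $\dis(R,P)<1/4$. Thus $P$ is determined by $\lambda$, and the event has probability at most $\gamma$.
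\end{itemize}
Adding the three bounds proves the lemma.
\end{proof}

\subsection{A game that detects conflicts}

For maps $\iota$ and $v$ on $V$, let
\[
\conf(\iota,v)=\PP\big(v(x)\ne v(x')\big),
\]
where $x$ is a uniform node and $x'$ is uniform among the nodes with $\iota(x')=\iota(x)$. Note that $x'$ is also uniform in $V$.

A \emph{protocol} is a game in which the players alternate, Max moves first and last, and the referee accepts (payoff $1$) or rejects (payoff $0$). Only the global values of Min's moves are read. We call them \emph{challenges}.

\begin{proposition}\label{prop:protocol}
For $1\le j\le d$ and $p\ge1$ there is a protocol $\Pi_j(p)$, with input node signals $\iota:V\to\FF^{t^j}$ and $v:V\to\FF^p$, that has the following properties.
\begin{enumerate}
\item[(i)] It has order $j$, $j$ probes and $4tj+1$ rounds. A move has at most $pq^j$ field elements per tuple. The referee reads $\iota$ and $v$ at the first probe, the coordinates of the probes, and the moves on the probes. It is a Boolean circuit of size $pq^{O_d(1)}$ that does not depend on $V$.
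\item[(ii)] If $v$ is a function of $\iota$, then Max can make the referee accept on all tuples, whatever the challenges.
\item[(iii)] Fix a strategy of Max, and let $\rho$ be the probability of rejection under uniform challenges and probes. Then $\conf(\iota,v)\le((43t)^j-1)(\rho+\gamma)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use induction on $j$. Put $\ell=t^{j-1}$. Fix $H\subset\FF$ of size $D$ and a bijection between $\FF$ and $H^2$. This lets us write $\iota(x)=(u_1(x),\dots,u_{2t}(x))$ with $u_i(x)\in H^\ell$.

\emph{The protocol.} Put $c_0=v$. For $i=1,\dots,2t$:
\begin{itemize}
\item Max writes a function $R_i(x,\cdot):V\to\FF^p$ for each node $x$;
\item Min chooses a challenge $e_i\in\FF^\ell$;
\item Max writes a claim $c_i(x)\in\FF^p$ for each node $x$.
\end{itemize}
Max then writes a global value $c_*$. Consecutive moves of Max are merged into one. The referee, whose first probe is $x$, checks that $c_{2t}(x)=c_*$. It also checks the $4t$ \emph{openings}
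\[
\big(R_i(x,\cdot),\,u_i(x),\,c_{i-1}(x)\big)\quad\text{and}\quad\big(R_i(x,\cdot),\,e_i,\,c_i(x)\big),\qquad i\in[2t].
\]
An opening $(R,u,c)$ is checked as follows.

If $j=1$, Max specifies $R$ by the coefficients of a polynomial of degree less than $D$ in $\bar y\in\FF$. These form a node signal at $x$. The referee checks that the polynomial takes the value $c$ at $u$.

If $j\ge2$, then $R_i$ is an edge signal. For $y\in V$, let $\iota'(y)\in\FF^\ell$ be the vector $\bar y-u$, scaled so that its first nonzero entry is $1$. If $\bar y=u$, put $\iota'(y)=(1,0,\dots,0)$. Together with $c_*$, Max writes at $(x,y)$ the coefficients $L(y)\in\FF^{p\ell D}$ of a map of low degree on the parametrized line $z\mapsto u+z\,\iota'(y)$. The players then run $\Pi_{j-1}(p\ell D)$ on the inputs $(\iota',L)$. These runs take place simultaneously for all $x$ and all openings, with common challenges. A signal of order $j-1$ for each $x$ is a signal of order $j$. On probes $(x,y_1,\dots,y_{j-1})$, the referee checks that $L(y_1)$ takes the value $c$ at $u$ and the value $R(y_1)$ at $\bar y_1$, and that the inner referee accepts $(y_1,\dots,y_{j-1})$.

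The referee accepts if all checks succeed.

\emph{Property (i).} There are $2t+2t(j-1)$ challenges, and hence $4tj+1$ rounds. Since $16t\ell D\le q$, the number of field elements per tuple is at most $2p+4t\ell Dp(1+q^{j-1})\le pq^j$. The referee computes directions, evaluates polynomials, compares values, and calls the inner referee $4t$ times. Each operation on field elements has a circuit of size $q^{O(1)}$, so the size bound follows by induction.

\emph{Property (ii).} Write $v=A\circ\iota$, where $A:(H^\ell)^{2t}\to\FF^p$. Extend $A$ to a polynomial map $\tilde A$ on $(\FF^\ell)^{2t}$ of degree less than $D$ in each variable. Max plays
\begin{align*}
R_i(x,y)&=\tilde A\big(e_1,\dots,e_{i-1},\bar y,u_{i+1}(x),\dots,u_{2t}(x)\big),\\
c_i(x)&=\tilde A\big(e_1,\dots,e_i,u_{i+1}(x),\dots,u_{2t}(x)\big),
\end{align*}
and $c_*=\tilde A(e_1,\dots,e_{2t})$. For $L(y)$, Max writes the restriction of this polynomial $R_i(x,\cdot)$ to the line. The restriction has low degree and depends on $y$ only through $\iota'(y)$. By induction Max wins all the inner runs, and the other checks hold by construction.

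\emph{Property (iii).} Put $\mu=(43t)^{j-1}(\rho+\gamma)$. We first show that each opening satisfies
\begin{equation}\label{eq:open}
\E\err(R,u,c)\le\mu,
\end{equation}
where the expectation is over $x$ and the challenges. For $j=1$, the error is zero whenever the check succeeds, so its expectation is at most $\rho$.

Let $j\ge2$. Fix $x$ and $e_1,\dots,e_{2t}$, and let $\rho_1$ be the fraction of $y$ at which one of the two checks on $L(y)$ fails. For each direction, choose a random node $y'$ with that value of $\iota'$, and use $L(y')$ on the corresponding line. For a uniform $y$, the map chosen for $\iota'(y)$ takes the value $c$ at $u$ and $R(y)$ at $\bar y$, except with probability at most $\rho_1+\conf(\iota',L)$. In the definition of $\err$, the nodes with $\bar y=u$ have total weight $1/q$, and every other node has weight at most $1/|V|$. Therefore
\[
\err(R,u,c)\le1/q+\rho_1+\conf(\iota',L).
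\]
The strategy of Max induces a strategy in this inner run. Apply (iii) for $j-1$ to it, and average over $x$ and $e_1,\dots,e_{2t}$. The averages of $\rho_1$ and of the inner rejection probability are each at most $\rho$, and $1/q\le\gamma$. This proves \eqref{eq:open}.

Now draw $x,x'$ as in the definition of $\conf(\iota,v)$, so that $u_i(x)=u_i(x')$ for all $i$. Condition on $x,x',e_1,\dots,e_{i-1}$. This fixes $R_i$ and $c_{i-1}$, while $c_i$ is a function of $e_i$. If $c_{i-1}(x)\ne c_{i-1}(x')$, apply Lemma~\ref{lem:bind} to $R_i(x,\cdot)-R_i(x',\cdot)$ and the differences of the claims. By subadditivity of $\err$ and \eqref{eq:open},
\[
\PP\big(c_{i-1}(x)\ne c_{i-1}(x')\text{ and }c_i(x)=c_i(x')\big)\le4(4\mu+\gamma)\le20\mu.
\]
The comparison with $c_*$ gives $\PP(c_{2t}(x)\ne c_{2t}(x'))\le2\rho$. Hence
\[
\conf(\iota,v)\le2\rho+40t\mu\le42t\mu\le\big((43t)^j-1\big)(\rho+\gamma).\qedhere
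\]
\end{proof}

\subsection{Indistinguishable graph-signals}\label{sec:instances}

Put $N=q^{t^d}$ and $V=\FF^{t^d}\times\{0,1\}$, with all edge weights equal to one. In the graph-signal $X_0$, the feature of the node $(z,a)$ is the binary encoding of $(z,a)$. For a table $A:\FF^{t^d}\to\{0,1\}$, the graph-signal $X_A$ has the feature $(z,A(z))$ there instead. We play $\Pi_d(1)$, where $z$ serves both as the coordinates and as $\iota$, and $v$ is the last bit of the feature.

By (ii), $\val(X_A)=1$ for every $A$. On $X_0$ we have $\conf(\iota,v)=1/2$. By (iii), every strategy of Max has $\rho\ge1/(2M)-\gamma\ge1/(4M)$. Some sequence of challenges is at least as good for Min as the average, so
\begin{equation}\label{eq:gap}
\val(X_0)\le1-\frac1{4M}.
\end{equation}

Let $A$ be uniformly random. In a $k$-sample of either $X_0$ or $X_A$, the coordinates $z$ are independent and uniform. If they are distinct, the last bits are independent and uniform in both cases. For $k\le N^{1/4}$, the total variation distance between the two samples is therefore at most
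\begin{equation}\label{eq:tv}
\frac{k^2}{2N}\le\frac1{2\sqrt N}\le\frac1{8M^2}.
\end{equation}
The two expectations of any $[0,1]$-valued estimator differ by at most this amount. Consequently, a game with $\min_A\val(X_A)-\val(X_0)\ge\Gamma$ is $\frac12\big(\Gamma-\frac1{2\sqrt N}\big)$-hard at every $k\le N^{1/4}$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $t=\lfloor(m-1)/(4d)\rfloor\ge m/(8d)$, and ignore any unused rounds. Let $D$ be the largest power of two with $D^{2d+2}\le s$. If $s\ge m^{C_d}$ with $C_d$ large, then $D\ge4M^2$ and $D\ge s^{1/(4d+4)}$. The features and the moves have at most $q^{d+1}\le s$ bits.

Let the referee take $12M$ groups of $d$ probes and accept if every group is accepted. This uses $12dM\le s$ probes. It raises every payoff, and hence the value, to the power $12M$. By \eqref{eq:gap}, the gap becomes at least $1-e^{-3}$. The game is therefore $\frac13$-hard at every $k\le N^{1/4}=D^{t^d/2}$, and $D^{t^d/2}\ge s^{c_dm^d}$.
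\end{proof}

\subsection{Reduction to two bits}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(c)]
Use the construction above with $d-1$ in place of $d$, and with $t=\lfloor(m-1)/(4d-4)\rfloor$. Let $S=q^{O_d(1)}$ bound both the number of bits per tuple in $\Pi_{d-1}(1)$ and the number of wires in the circuit of its referee. We take gates with at most two inputs, and pad the circuit to exactly $S$ wires. Replace $V$ by $V\times[S]$, and add the new entry to the feature as the \emph{address} of the node. The bounds \eqref{eq:gap} and \eqref{eq:tv} remain valid.

We simulate the protocol by a game of order $d$. A bit string at a tuple $u$ is stored by writing, at each tuple $(u,y)$, the bit indexed by the address of $y$. In the last move, Max uses a second bit to store in the same way the values of all the wires, for each probe tuple $x$ of length $d-1$.

For each $x$ there are $S+1$ constraints. Each wire must equal the output of its gate, or the feature bit or stored move bit that it represents, and the output wire must be $1$. A constraint involves at most three stored bits. The new referee probes $(x,y_1,y_2,y_3)$ and averages over a uniform choice of constraint. Each constraint prescribes three addresses, with unused ones chosen arbitrarily. If $y_1,y_2,y_3$ have these addresses, the referee reads one stored bit through each, and assigns a penalty of $1$ if the constraint fails.

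A constraint that compares a wire with a bit written by Min reads the wire through $y_1$ and that bit through $y_2$. It reads the same bit again through $y_3$, and assigns a bonus of $1$ if the two readings differ. In all other cases the penalty and the bonus are zero. The payoff is $(1+\text{bonus}-\text{penalty})/2$. This game has two bits and $d+2$ probes.

On $X_A$, Max decodes each bit of each challenge by majority, and follows the winning strategy with correct wires. A penalty can then come only from a bit of Min. If its minority has frequency $\beta\le1/2$, the conditional expected penalty is $\beta$ and the bonus is $2\beta(1-\beta)\ge\beta$. So the value is at least $1/2$.

On $X_0$, let Min store uniform challenges consistently, so that there is no bonus. Decoding the bits of Max by majority gives a strategy for $\Pi_{d-1}(1)$, which is rejected with probability at least $1/(4M)$. At a rejected $x$, the majority values violate some constraint. The referee selects this constraint, draws the prescribed addresses, and reads the majority values with probability at least $1/(8(S+1)S^3)$. Hence the gap between the values is at least $q^{-C}$, for some $C=C(d)$.

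Here $N=q^{t^{d-1}}$. If $m$ is large in terms of $d$, then $N^{-1/2}\le q^{-C}$, and the game is $\frac14q^{-C}$-hard at every $k\le N^{1/4}$. Given a large $k$, take the least power of four $q$ with $k\le N^{1/4}$. Then $D=\sqrt q\ge4M^2$ and $q\le4k^{4/t^{d-1}}$, which proves the claim.
\end{proof}

\section{Graphon-signals and MPNNs}

\begin{proof}[Proof of Corollary~\ref{cor:graphon}]
Let $k,k'\ge s^{C_dm^d}$. Draw an $n$-sample of $(W,f)$, and from it draw a $k$-sample and a $k'$-sample independently. By Theorem~\ref{thm:upper}, the expected difference of their values is at most $2/s$. Unless a node is drawn twice, these are independent samples of $(W,f)$. Letting $n\to\infty$ gives $\E|Z_k-Z_{k'}'|\le2/s$, where $Z'_{k'}$ is a copy of $Z_{k'}$ independent of $Z_k$. Since $s$ can be arbitrarily large, $\E Z_k$ is a Cauchy sequence. Jensen's inequality gives $\E|Z_k-\E Z_{k'}|\le2/s$, and we let $k'\to\infty$.
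\end{proof}

The next lemma is the usual layerwise Monte Carlo estimate; compare \cite{KBV,MLLK}.

\begin{lemma}\label{lem:mc}
Fix a graph-signal and all the moves of an MPNN game. Let $\cN[x]$ be the output on their pull-back to a uniform $x\in[n]^r$. Then $\E|\cN[x]-\cN|\le L_{\cN}\sqrt{p/r}$.
\end{lemma}

\begin{proof}
Let $\hat h_i^l$ be the features computed on the pull-back, and put $\epsilon_l=\E\|\hat h_i^l-h^l_{x_i}\|_\infty$. This does not depend on $i$, and $\epsilon_0=0$. Put $\delta=\sqrt{p/r}$.

Replacing $\hat h^{l-1}$ by the true features changes the aggregated message at $i$ by at most $2L\epsilon_{l-1}$ in expectation. Given $x_i$, the resulting $r-1$ terms with $j\ne i$ are independent and unbiased. The remaining expected error is thus at most $\delta+2/r\le3\delta$. Hence $\epsilon_l\le3L^2(\epsilon_{l-1}+\delta)$, which gives $\epsilon_T+\delta\le(4L^2)^T\delta$. The expected error of the output is at most $L(\epsilon_T+\delta)$.
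\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mpnn}]
(a) Replace each set of allowed vectors by an $s^{-4}$-net inside it, with at most $(2s^4)^p$ points. Rounding all the moves changes the output, and hence the value, by at most $L_{\cN}s^{-4}\le s^{-3}$. A point of a net can be encoded with $b\le s^9$ bits, so that every bit string represents some point.

Consider the game with $r=s^9$ probes and referee $\cN[x]$. By Lemma~\ref{lem:mc}, its value is within $2s^{-3}$ of the value of the MPNN game on every graph-signal, including the sample. Apply Theorem~\ref{thm:upper} with $s^9$ in place of $s$. The total error is at most $4s^{-3}+s^{-9}\le1/s$, since $s\ge L_{\cN}\ge8$.

(b) Take $\Pi_d(1)$ with the parameters in the proof of Theorem~\ref{thm:lower}, but with a single group of probes. For $d\le2$, its referee on the probes $(i,j)$ is a $\{0,1\}$-valued function of the Boolean vectors $h_i^0$, $h_j^0$ and $e_{ij}$; for $d=1$ it reads only $h_i^0$. Every such function is $1$-Lipschitz in the maximum norm. It therefore extends to a $1$-Lipschitz function with values in $[0,1]$.

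Use this extension as the first coordinate of $\Phi^1$, with the other coordinates zero. Let $\mu^1$ return the aggregated message, and let $\psi$ return the first coordinate, clipped to $[0,1]$. The output of this network is the acceptance probability. By \eqref{eq:gap} and \eqref{eq:tv}, the game is $1/(16M)$-hard at every $k\le N^{1/4}$. Finally, $1/(16M)\ge2/s$ and $N^{1/4}\ge s^{c_dm^d}$.
\end{proof}

\end{document}
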